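# Simplified POMDP Planning with an Alternative Observation Space of Near-Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning in a partially observable Markov decision process (POMDP) is expensive when the observation space is large. Kong and Indelman proposed using an alternative observation space at selected nodes of the belief tree, a choice they call a topology. They bounded the original Q-function by revealing the state at those nodes. These bounds, like their later open-loop refinement, can be a constant fraction of the value range apart. We determine how large an alternative observation space must be for the bounds to be tight. For $n$ states and horizon $L$, we construct one alternative model with $\tilde O(nL^{3/2}/\varepsilon^2)$ observations. With high probability, it preserves the best and worst Q-values to within an $\varepsilon$ fraction of the value range, simultaneously for all beliefs, actions and topologies. The construction uses only the original observation model, which may be continuous. We also prove that $\Omega(nL^{3/2}/\varepsilon^2)$ observations are necessary in the worst case once $n\ge C L\log(L/\varepsilon)$. This holds for arbitrary alternative models, including those designed with full knowledge of the problem.

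## 1 Introduction

POMDPs [3] model an agent that must act without seeing the state. An exact planner branches on every observation at every step, so a rich sensor makes even short horizons costly. This motivates replacing the sensor, during planning, by a smaller one whose effect on the value can be bounded.

Kong and Indelman [1] developed a framework for doing so. A *topology* specifies which nodes of the belief tree use an alternative observation model. Their main theorem treats the alternative model that reveals the state. It places the value of every original policy between the worst and best values of the simplified tree. Their subsequent work [2] obtains a lower bound by dropping observations at the simplified nodes. In both papers the interval is narrowed by restoring the original observations, and the appendix of [1] reports cases in which almost all nodes had to be restored. Bounds that reveal the state with a fixed delay [4] do not provide a prescribed accuracy either.

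Other methods do control the error. Sparse sampling [5, 6] has a branching factor independent of the number of states. It draws new observations at each node, and its guarantee concerns the sampled tree rather than a reusable model. Hoey and Poupart [7] aggregate observations with the help of the value function. Lev-Yehudi et al. [8] simplify the model but keep the observation space. Quantization bounds [9, 10] depend on the cell diameter, so the number of cells grows exponentially with the dimension. Merging outputs while preserving mutual information has a similar exponential cost in the number of states [11].

The closest general tool is the sparsification theorem of Jambulapati, Lee, Liu and Sidford [12]. It approximates a sum of seminorms on $\mathbb R^n$ to relative error $\eta$ with $\tilde O(n/\eta^2)$ terms. Applied to a Bellman backup with $\eta=\varepsilon/L$, it keeps $\tilde O(nL^2/\varepsilon^2)$ observations per depth. However, its weights are computed from the value function that the planner is trying to find, and they need not define an observation model.

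In this paper we construct an observation model without using values, rewards or dynamics, and we determine the optimal size of such a model up to logarithmic factors. The contributions are as follows.

(a) We obtain a version of the main theorem of [1] in which both bounds are $\varepsilon$-tight on every topology, using $\tilde O(nL^{3/2}/\varepsilon^2)$ observations (Theorem 1).

(b) We prove a matching lower bound against all alternative models (Theorem 2). In particular, the exponent $3/2$ is optimal.

(c) We derive a guarantee for the executed policy, and a model that serves all tasks at once (Corollaries 1 and 2).

(d) We extend the construction to continuous observations (Theorem 3).

All proofs appear in the appendices.

## 2 Preliminaries and Notations

A POMDP has states $\mathcal X=[n]$ with $n\ge2$, a finite action set $\mathcal A$, an observation space $\mathcal Z$, a transition model $\mathbb P_T(x'|x,a)$, an observation model $\mathbb P_Z(z|x)$, and a reward $r(x,a)$. Actions are taken at times $0,\dots,L$, and observations arrive at times $1,\dots,L$. The return is $\sum_{t=0}^L r(x_t,a_t)$. We measure errors relative to
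$$V_{\max}=(L+1)(\max r-\min r).$$
The space $\mathcal Z$ is finite until Section 5.

Beliefs belong to the probability simplex $\Delta_n$, and $r(b,a)=\sum_x b_x\,r(x,a)$. Let $V_t(b)$ and $Q_t(b,a)$ be the optimal values from time $t$ onward, and put $Q^*=Q_0$. For an observation model $P$ and a propagated belief $b$, we write $\mathbb E_P^bV$ and $\operatorname{Var}_P^bV$ for the mean and variance of $V$ at the random posterior.

We call $V:\mathbb R_+^n\to\mathbb R$ *admissible* if $V(v)=\sup_{\alpha\in\Gamma}\alpha\cdot v$ for some nonempty $\Gamma\subseteq[0,1]^n$. If rewards are normalized to lie in $[0,1/(L+1)]$, every $V_t$ is admissible. Indeed, one can take $\Gamma$ to be the set of vectors of statewise returns of policies.

The symbol $\circ$ denotes the coordinatewise product. The letter $C$ denotes absolute constants, which may differ between occurrences.

## 3 Adaptive Observation Belief Tree

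### 3.1 Definition

We follow [1]. An alternative model consists of a finite set $\mathcal O$ and a probability kernel $\mathbb P_O(o|x)$. A topology $\tau$ assigns one of the two observation models to each history that ends in an action. That model generates the next observation, and the belief is updated by Bayes' rule.

Let $\Pi^\tau$ be the set of policies on the resulting tree. Let $Q_\tau^\pi(b,a)$ be the expected return from belief $b$ when the first action is $a$ and $\pi$ is followed afterwards. Put $Q_\tau^*=\max_{\pi\in\Pi^\tau}Q_\tau^\pi$. The topology $\tau_Z$ always uses the original model, and $\tau_O$ always uses the alternative one.

### 3.2 Performance Guarantees

When $\mathbb P_O$ reveals the state, Theorem 1 of [1] gives, for every original policy $\pi'$,
$$\min_{\pi\in\Pi^\tau}Q_\tau^\pi(b,a)\ \le\ Q_{\tau_Z}^{\pi'}(b,a)\ \le\ \max_{\pi\in\Pi^\tau}Q_\tau^\pi(b,a).\tag{1}$$

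These bounds can be wide. Suppose the state is a fresh fair bit at each step, the sensor flips it with probability $1/4$, and naming it earns reward $1$. On $\tau_O$, the upper bound is $Q^*+L/4$ and the lower bound is $Q^*-3L/4$. The open-loop lower bound of [2] is $Q^*-L/4$.

We therefore ask for the following property.

**Definition 1.** An alternative model is *$\varepsilon$-tight* if $|Q_\tau^*(b,a)-Q^*(b,a)|\le\varepsilon V_{\max}$ for all $\tau$, $b$ and $a$.

For such a model, the numbers
$$lb=Q_\tau^*(b,a)-\varepsilon V_{\max},\qquad ub=Q_\tau^*(b,a)+\varepsilon V_{\max}$$
bound $Q^*(b,a)$. If the best action leads by more than $4\varepsilon V_{\max}$, its lower bound exceeds the upper bound of every other action. It is then identified on any topology, including $\tau_O$, without restoring a node.

**Remark 1 (The recursive lower bound).** Theorem 2 of [1] proposes a sharper lower bound that minimizes over actions after a revealed state and maximizes after an original observation. As stated, it can exceed $Q^*$. Take a fixed hidden fair bit, an uninformative sensor, and reward $1$ for naming the bit at time $2$, with the time included in the state. Reveal the state at time $1$ only. The recursion returns $1$, whereas $Q^*=1/2$. For this reason we compare with (1) and with [2].

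## 4 Specific Case: Balanced Subsampling

We keep a random subset of the observations and reweight them, in such a way that the likelihoods still sum to exactly one in every state. This is balanced sampling in the sense of Deville and Tillé [13]. We implement it by a stopped form of Bansal's sub-isotropic rounding [14], which builds on Bansal and Garg [15].

**Lemma 1 (after [14]).** Let $m_1,\dots,m_N\in\mathbb R^n$ and $y\in[0,1]^N$. There is a random $Y\in[0,1]^N$ with the following properties.

1. We have $\sum_iY_im_i=\sum_iy_im_i$, and $Y_i=y_i$ whenever $y_i\in\{0,1\}$. Fewer than $2n$ coordinates of $Y$ lie in $(0,1)$.
2. For every fixed $v\in\mathbb R^N$ with $\|v\|_\infty\le B$, every $\eta\in(0,1]$ and every $t>0$,
$$\Pr\Big(|v\cdot(Y-y)|>\eta\sum_i|v_i|y_i+\frac{16Bt}{\eta}\Big)\le2e^{-t}.$$

Drawing $Y$ requires, in expectation, $O(nN)$ semidefinite feasibility problems of dimension $2n$.

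Write $\mathcal Z=[N]$, and let $p_i=(\mathbb P_Z(i|x))_{x\in\mathcal X}$ and $\omega_i=\|p_i\|_1$. Discard observations with $\omega_i=0$. Note that $\sum_i\omega_i=n$. Given $K\ge1$, apply Lemma 1 with
$$y_i=\min\{1,K\omega_i\},\qquad m_i=p_i/y_i,$$
and define
$$\mathcal O=\{i:Y_i>0\},\qquad \mathbb P_O(i|x)=\frac{Y_i}{y_i}\,\mathbb P_Z(i|x).\tag{2}$$

By property 1, this is a probability kernel. Each retained observation produces the same posterior as it did originally. Only coordinates with $y_i<1$ can change, and for these the entries of $m_i$ sum to $1/K$. Hence $\sum_iY_i=\sum_iy_i\le Kn$, and
$$|\mathcal O|\le(K+2)n.\tag{3}$$

### 4.1 Performance Guarantees

We first bound the error of one backup, uniformly over beliefs.

**Lemma 2.** Let $V$ be admissible, $\kappa\in(0,1/2]$ and $\delta\in(0,1)$. Suppose
$$K\ge CL^{3/2}\kappa^{-2}\big(\log^3n+\log(1/\delta)\big).$$
Then, with probability at least $1-\delta$, every $b\in\Delta_n$ satisfies
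$$|\mathbb E_O^bV-\mathbb E_Z^bV|\le\kappa\Big(\min\{\operatorname{Var}_O^bV,\operatorname{Var}_Z^bV\}+\frac1L\Big).$$

Errors of this form do not grow with the horizon. The next lemma is a version of the total-variance argument used for MDPs in [16].

**Lemma 3.** Let rewards lie in $[0,1/(L+1)]$, and let $\kappa\in(0,1/2]$. Let $P$ and $P'$ be observation models, possibly depending on time. Let $V_t$ and $Q_t$ be the optimal values under $P$. Suppose that, for $1\le t\le L$ and all $b$, the models used at time $t$ satisfy
$$|\mathbb E_{P'}^bV_t-\mathbb E_P^bV_t|\le\kappa\big(\operatorname{Var}_{P'}^bV_t+1/L\big).$$
Then, on every topology mixing $P$ and $P'$, every policy satisfies $Q_\tau^\pi\le Q_0+2\kappa$. The policy that maximizes $Q_t(b_t,\cdot)$ at its current belief satisfies $Q_\tau^\pi\ge Q_0-2\kappa$.

Combining the two lemmas gives the main result.

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. For a suitable $K$, construction (2) uses only $\mathbb P_Z,L,\varepsilon,\delta$ and gives
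$$|\mathcal O|\le C\,\frac{nL^{3/2}}{\varepsilon^2}\Big(\log^3n+\log\frac L\delta\Big).$$
For any fixed action set, transition model and reward, the following holds with probability at least $1-\delta$. Simultaneously for all topologies $\tau$, beliefs $b$ and actions $a$,
$$\Big|\max_{\pi\in\Pi^\tau}Q_\tau^\pi(b,a)-\max_{\pi\in\Pi^{\tau_Z}}Q_{\tau_Z}^\pi(b,a)\Big|\le\varepsilon V_{\max},$$
$$\Big|\min_{\pi\in\Pi^\tau}Q_\tau^\pi(b,a)-\min_{\pi\in\Pi^{\tau_Z}}Q_{\tau_Z}^\pi(b,a)\Big|\le\varepsilon V_{\max}.$$
In particular, the model is $\varepsilon$-tight. Inequality (1) holds after widening each side by $\varepsilon V_{\max}$, and each widened bound is attained to within $2\varepsilon V_{\max}$ by an original policy.

The size bound does not depend on $|\mathcal Z|$ or $|\mathcal A|$.

**Remark 2 (The exponent $3/2$).** Up to logarithms, the proof bounds the error of a backup by $\sqrt{\sigma/K}+1/K$, where $\sigma$ is the standard deviation of the next value. The variances along a trajectory have expected sum $O(1)$. The worst case is $\sigma\approx L^{-1/2}$ at every step, which gives a total error of about $L^{3/4}/\sqrt K$.

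### 4.2 Bounds Analysis

**Optimality.** One might hope to do better with observations that are not drawn from $\mathcal Z$, such as learned latent symbols. In the worst case, this saves at most logarithmic factors.

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $L\ge C_0$, $0<\varepsilon\le c_0$ and $n\ge C_0L\log(L/\varepsilon)$. Then there is a finite POMDP with $n$ states and rewards in $[0,1]$ for which every $\varepsilon$-tight alternative model has
$$|\mathcal O|\ge c_0\,\frac{nL^{3/2}}{\varepsilon^2}.$$

In this range, Theorems 1 and 2 determine the optimal worst-case size to within a factor $O(\log^3n)$.

**Execution.** Applying Definition 1 at each replanning step would bound the loss over an episode only by $O(L\varepsilon V_{\max})$. Independent draws at different depths remove the factor $L$.

**Corollary 1.** Draw an independent model of the size in Theorem 1 for each time $1,\dots,L$. Let $Q_t^O$ be the optimal Q-functions of the fully simplified problem. Consider the agent that receives original observations, maintains its exact belief $b_t$, and maximizes $Q_t^O(b_t,\cdot)$. With probability at least $1-\delta$, its expected return is within $2\varepsilon V_{\max}$ of optimal from every initial belief.

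**Reuse across tasks.** Since the construction does not use the task, a union bound covers all tasks.

**Corollary 2.** For every $\mathbb P_Z$, $\mathcal A$, $L$ and $\varepsilon\in(0,1)$, there is one alternative model with
$$|\mathcal O|\le Cn^3|\mathcal A|L^{3/2}\varepsilon^{-2}\log(nL/\varepsilon)$$
that is $\varepsilon$-tight for all transition models and rewards.

## 5 Estimator

Now let $\mathcal Z$ be any measurable space, and take policies and topologies to be measurable. Put $\mu=\frac1n\sum_x\mathbb P_Z(\cdot|x)$. Let $q_x(z)$ be the density of $\mathbb P_Z(\cdot|x)$ with respect to $\mu$. Thus $q(z)$ is the likelihood vector of $z$, scaled so that its entries sum to $n$.

Draw $z_1,\dots,z_N$ independently from $\mu$, and define a finite model by
$$p_i(x)=\frac{q_x(z_i)}{\sum_{j=1}^Nq_x(z_j)}.\tag{4}$$
If a denominator vanishes, define that row arbitrarily. Then apply (2) to this finite model.

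**Theorem 3.** Suppose that
$$N\ge Cn^2L^2\varepsilon^{-2}\big(n\log(nL/\varepsilon)+\log(L/\delta)\big).$$
Then Theorem 1 and Corollary 1 hold for this two-stage construction, with the same order of $|\mathcal O|$. Corollary 2 also holds for arbitrary $\mathcal Z$.

The construction needs only sampling and likelihood evaluation. No smoothness of the sensor is assumed.

## 6 Conclusion

An alternative observation space of size $\tilde O(nL^{3/2}/\varepsilon^2)$ gives tight bounds on every topology. This size is optimal up to logarithms when $n\ge C_0L\log(L/\varepsilon)$.

The results have several limitations. The state space must be finite, and the construction saves branches only when $\mathcal Z$ is larger than the stated size. Exact search of the simplified tree remains exponential in $L$. The lower bound uses a large action set and history-dependent topologies. We leave open the optimal size for few actions, for the single topology $\tau_O$, and for smaller $n$.

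## References

1. D. Kong and V. Indelman. Simplified POMDP planning with an alternative observation space and formal performance guarantees. arXiv:2410.07630, 2024.
2. D. Kong and V. Indelman. Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352, 2026.
3. L. Kaelbling, M. Littman and A. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence* 101, 1998.
4. M. Krale et al. Tighter value-function approximations for POMDPs. arXiv:2502.06523, 2025.
5. M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
6. M. Lim, T. Becker, M. Kochenderfer, C. Tomlin and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR* 77, 2023.
7. J. Hoey and P. Poupart. Solving POMDPs with continuous or large discrete observation spaces. IJCAI, 2005.
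8. I. Lev-Yehudi, M. Barenboim and V. Indelman. Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice. AAAI, 2024.
9. A. D. Kara, E. Bayraktar and S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895, 2024.
10. Y. E. Demirci, A. D. Kara and S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.
11. A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923, 2017.
12. A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying sums of norms. arXiv:2305.09049, 2023.
13. J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
14. N. Bansal. On a generalization of iterated and randomized rounding. arXiv:1811.01597, 2018.
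15. N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. STOC, 2017.
16. M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
18. B. Berger. The fourth moment method. *SIAM Journal on Computing* 26, 1997.

## A Proof of Lemma 1

The argument is that of [14, 15]. We include it because our walk stops before all coordinates are integral.

**A covariance for one step.** Suppose the current point $y$ has at least $2n$ fractional coordinates, and choose a set $J$ of exactly $2n$ of them. The space
$$W=\Big\{w\in\mathbb R^J:\sum_iw_im_i=0\Big\}$$
has dimension at least $n$. We claim that there is a positive semidefinite matrix $U$ of trace one, with range in $W$, such that $U\preceq2\operatorname{diag}U$.

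Otherwise, apply the minimax theorem to $\langle G,2\operatorname{diag}U-U\rangle$, where $G$ ranges over positive semidefinite matrices of trace one. It gives a $G$ with
$$w^\top Gw>2w^\top Dw\quad\text{for all }w\in W\setminus\{0\},\qquad D=\operatorname{diag}G.$$
Write $G=D^{1/2}G'D^{1/2}$, where $G'\succeq0$ has diagonal entries at most one. The strict inequality makes $D^{1/2}$ injective on $W$. It therefore gives $G'$ at least $n$ eigenvalues greater than $2$. This contradicts $\operatorname{tr}G'\le2n$.

**The walk.** Write $U=\sum_kw_kw_k^\top$ with nonzero $w_k\in W$. Let $\gamma_k>0$ be the largest number such that $\|\gamma_kw_k\|_1\le1$ and both points $y\pm\gamma_kw_k$ lie in the cube. Choose $k$ with probability proportional to $\gamma_k^{-2}$, and take the step $s=\pm\gamma_kw_k$ with a fair sign. Its covariance is proportional to $U$, so
$$\mathbb E(v\cdot s)^2\le2\sum_iv_i^2\,\mathbb Es_i^2\qquad\text{for all }v.\tag{5}$$

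Given $k$, there are two possibilities. Either $\|s\|_1=1$, and the expected value of $\|y\|_2^2$ rises by at least $1/(2n)$. Or a new coordinate becomes integral with probability at least $1/2$. No step decreases the expected value of $\|y\|_2^2$. The walk therefore stops after at most $2nN+2N$ steps in expectation, and its endpoint $Y$ has property 1.

**Concentration.** For $\|v\|_\infty\le1/16$, define
$$\Phi(y)=\exp\Big(v\cdot y+16\sum_iv_i^2y_i(1-y_i)\Big).$$
Then $\Phi(y+s)/\Phi(y)=e^{A_1-A_2}$, where
$$A_1=\sum_i\big(v_i+16v_i^2(1-2y_i)\big)s_i,\qquad A_2=16\sum_iv_i^2s_i^2.$$
The coefficient of $s_i$ in $A_1$ has magnitude at most $2|v_i|$. Hence $|A_1|\le1$, and (5) gives $\mathbb EA_1^2\le\mathbb EA_2/2$. Also $0\le A_2\le1$. Averaging first over the sign, we obtain
$$\mathbb Ee^{A_1-A_2}=\mathbb E[\cosh(A_1)e^{-A_2}]\le1+\mathbb EA_1^2-\mathbb EA_2/2\le1.$$
Thus $\Phi$ is a bounded supermartingale. For the initial point $y$, it follows that
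$$\mathbb Ee^{v\cdot(Y-y)}\le\exp\Big(16\sum_iv_i^2y_i\Big).$$
For a general $v$ with $\|v\|_\infty\le B$, apply this to $\pm\eta v/(16B)$ and use Markov's inequality. This proves property 2. ∎

## B Proof of Lemma 2

Put $\eta=\kappa/(2\sqrt L)$, and let $\phi$ denote either the identity or the absolute value. We first show that, with probability at least $1-\delta$,
$$|\mathbb E_O^b\phi(V-c)-\mathbb E_Z^b\phi(V-c)|\le\eta\,\mathbb E_Z^b|V-c|+\rho\tag{6}$$
for both choices of $\phi$, all $b\in\Delta_n$ and all $c\in[0,1]$, with $\rho=\kappa/(8L)$. We use chaining and, as in [12], control each increment by its $\ell_1$ and $\ell_\infty$ norms.

**The error as a linear form.** For $\theta=(b,c)$, set
$$f_i(\theta)=\phi\big(V(p_i\circ b)-c\,p_i\cdot b\big),\qquad D(\theta)=\sum_i|f_i(\theta)|.$$
By homogeneity, $\mathbb E_Z^b\phi(V-c)=\sum_if_i(\theta)$ and $D(\theta)=\mathbb E_Z^b|V-c|$. Let $v_i(\theta)=f_i(\theta)/y_i$ if $y_i<1$, and let $v_i(\theta)=0$ otherwise. The difference in (6) equals $v(\theta)\cdot(Y-y)$.

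The argument of $\phi$ is $\sup_\alpha(\alpha-c\mathbf1)\cdot(p_i\circ b)$, where $\alpha-c\mathbf1\in[-1,1]^n$. So $|f_i(\theta)|\le\omega_i$ and $|f_i(\theta)-f_i(\theta')|\le2\omega_i\|\theta-\theta'\|_\infty$. Consequently,
$$\|v(\theta)\|_\infty\le\frac1K,\qquad\|v(\theta)-v(\theta')\|_\infty\le\frac2K\|\theta-\theta'\|_\infty.$$

**The chain.** For $j\ge0$, partition $\Delta_n\times[0,1]$ according to the integer vector $\lfloor2^j\theta\rfloor$. These partitions are nested. The entries of $\lfloor2^jb\rfloor$ sum to at most $2^j$, so the number of cells satisfies
$$N_j\le(2^j+1)\min\{(n+1)^{2^j},(2^j+1)^n\}.\tag{7}$$
In the closure of each cell, fix a minimizer of $D$. Let $\theta_j$ be the point chosen for the cell containing $\theta$. Then $\theta_j\to\theta$ and $D(\theta_j)\le D(\theta)$.

Write $v(\theta)=\sum_{j\ge0}d_j$, where $d_0=v(\theta_0)$ and $d_j=v(\theta_j)-v(\theta_{j-1})$. As $\theta$ varies, $d_j$ takes at most $N_j$ values. It satisfies
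$$\|d_j\|_\infty\le\frac{4\cdot2^{-j}}K,\qquad\sum_i|d_{j,i}|y_i\le2D(\theta).$$
Define
$$t_j=\log\frac{2^{j+3}N_j}{\delta},\qquad S=\sum_{j\ge0}\sqrt{2^{-j}t_j},\qquad\eta_j=\frac{\eta\sqrt{2^{-j}t_j}}{2S}.$$
By (7), $2^{-j}\log N_j\le1+\log(n+1)$ for all $j$. When $2^j>n^2$, it is also at most $2(j+1)2^{-j/2}$. Therefore
$$S^2\le C\big(\log^3n+\log(1/\delta)\big).$$

Apply Lemma 1 with parameters $\eta_j,t_j$ to every possible $d_j$, for both choices of $\phi$. The total failure probability is at most $\sum_j4N_je^{-t_j}=\delta$. Outside this event, every $\theta$ satisfies
$$|v(\theta)\cdot(Y-y)|\le\sum_j\Big(2\eta_jD(\theta)+\frac{64\cdot2^{-j}t_j}{K\eta_j}\Big)=\eta D(\theta)+\frac{128S^2}{\eta K}.$$
The assumption on $K$ makes the last term at most $\kappa/(8L)$. This proves (6).

**From (6) to the variance bound.** This step needs only $\rho\le\kappa/(4L)$. Taking $\phi$ to be the absolute value and using $\eta\le1/2$ gives
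$$\mathbb E_Z^b|V-c|\le2\,\mathbb E_O^b|V-c|+2\rho.$$
Taking $\phi$ to be the identity then gives, for $P\in\{O,Z\}$,
$$|\mathbb E_O^bV-\mathbb E_Z^bV|\le2\eta\,\mathbb E_P^b|V-c|+2\rho.$$
Choose $c=\mathbb E_P^bV$, and write $\sigma^2=\operatorname{Var}_P^bV$. The right side is at most
$$\frac{\kappa\sigma}{\sqrt L}+\frac\kappa{2L}\le\kappa\sigma^2+\frac{3\kappa}{4L}.$$
This proves the lemma. ∎

## C Proof of Lemma 3

Fix a topology, a policy, an initial belief $b_0$ and an initial action $a_0$. Define
$$S_t=\sum_{s<t}r(b_s,a_s)+V_t(b_t),\qquad S_t'=\sum_{s<t}r(b_s,a_s)+Q_t(b_t,a_t).$$
Both lie in $[0,1]$. We have $S_t'\le S_t$, with equality for the greedy policy when $t\ge1$. Also $S_0'=Q_0(b_0,a_0)$ and $\mathbb ES_L'=Q_\tau^\pi(b_0,a_0)$.

Condition on the history through $a_t$. Then $S_{t+1}$ has mean $S_t'+e$ and variance $\sigma^2$, where
$$|e|\le\kappa(\sigma^2+1/L).$$
Indeed, $e=0$ at a node using $P$, by the Bellman equation. At a node using $P'$, the inequality is the hypothesis.

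The function $\phi(y)=y-\kappa y^2$ is nondecreasing and $1$-Lipschitz on $[0,1]$. Hence, conditionally,
$$\mathbb E\phi(S_{t+1}')\le\mathbb E\phi(S_{t+1})=\phi(S_t'+e)-\kappa\sigma^2\le\phi(S_t')+\kappa/L.$$
Summing over $t$ and using $y-\kappa\le\phi(y)\le y$ gives $\mathbb ES_L'\le S_0'+2\kappa$.

For the greedy policy, use the $1$-Lipschitz function $\psi(y)=y+\kappa(1-y)^2$. Conditionally,
$$\mathbb E\psi(S_{t+1}')=\psi(S_t'+e)+\kappa\sigma^2\ge\psi(S_t')-\kappa/L.$$
Since $y\le\psi(y)\le y+\kappa$, we obtain $\mathbb ES_L'\ge S_0'-2\kappa$. ∎

## D Proofs of Theorem 1 and Its Corollaries

A constant reward is trivial. Otherwise, shift and scale the reward so that its minimum is $0$ and $V_{\max}=1$. Put $\kappa=\varepsilon/2$.

**Theorem 1.** Consider the functions $V_1,\dots,V_L$ for the reward $r$, and the corresponding functions for the reward $1/(L+1)-r$. These $2L$ functions are admissible and do not depend on the draw. Apply Lemma 2 to each with failure probability $\delta/(2L)$. The size bound follows from (3).

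When all these applications succeed, Lemma 3 applies to every topology, with $P=\mathbb P_Z$ and $P'=\mathbb P_O$. The first reward gives the statement about maxima, and the second gives the statement about minima. ∎

**Corollary 1.** The simplified value function $V_t^O$ is admissible and depends only on the draws for times after $t$. Condition on those draws. Apply Lemma 2 to $V_t^O$ and the draw for time $t$, with failure probability $\delta/L$, and use the bound involving $\operatorname{Var}_Z$.

Lemma 3 now applies with the simplified models as $P$ and the original model as $P'$. Take the topology that always uses $P'$. Every original policy has return at most $V_0^O(b)+\varepsilon$. The stated agent has return at least $V_0^O(b)-\varepsilon$. ∎

**Corollary 2.** Suppose every transition distribution changes by at most $\varepsilon/(8L)$ in total variation, and every reward changes by at most $\varepsilon/(8(L+1))$. By coupling, the value of any policy on any topology changes by at most $\varepsilon/4$.

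The normalized tasks have a net $\mathcal N$ of this accuracy with
$$\log|\mathcal N|\le Cn^2|\mathcal A|\log(nL/\varepsilon).$$
Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=1/(2|\mathcal N|)$. Some draw succeeds for every task in the net. By the triangle inequality, it is $\varepsilon$-tight for every task. ∎

## E Proof of Theorem 2

We build a POMDP in which optimal play makes a counter perform a fair random walk on about $\sqrt L$ levels. We show that a small alternative model biases the walk at many levels. A suitable topology then accumulates biases of one sign. Notation in this appendix is local.

### E.1 Parameters and test vectors

Assume $\varepsilon\le2^{-13}$. Let $R$ be the largest integer for which $H=64R$ satisfies $L\ge2^{11}H^2$. Put $T=\lfloor L/2\rfloor$, so that $T\ge1024H^2$.

Choose a power of four $F\ge4$ such that $\theta=1/(100\sqrt F)$ satisfies
$$2^{11}\varepsilon<\theta H\le2^{12}\varepsilon\le\tfrac12.\tag{8}$$
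This is possible because $F=4$ gives $\theta H\ge0.32>2^{11}\varepsilon$, and quadrupling $F$ halves $\theta$. Thus $F=\Theta(H^2/\varepsilon^2)$.

Let $k$ be the largest even integer with $4HRk\le n$, and set
$$d=Rk,\qquad G=\lfloor d/32\rfloor,\qquad M=GF,\qquad J=2^GF^4.$$
For sufficiently large $C_0$, the integer $k$ exceeds any prescribed multiple of $\log(L/\varepsilon)$. Hence $M\le2^{k/16}$ and $J\le2^{d/16}$. Moreover,
$$HRM=\Theta(nRF)=\Theta(nL^{3/2}/\varepsilon^2).\tag{9}$$

We need two families of sets. Fix a half-size subset of $[k]$. By Hoeffding's inequality for sampling without replacement [17], its intersection with a uniformly random half-size subset has size outside $[k/8,3k/8]$ with probability at most $2e^{-k/16}$. Greedy selection, followed by adding complements, therefore gives half-size sets $X_1,\dots,X_M\subset[k]$ such that
$$|X_z\setminus X_{z'}|\ge k/8\qquad(z\ne z').$$
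We take them in complementary pairs, so each point belongs to exactly $M/2$ sets. In the same way, choose half-size sets $Y_1,\dots,Y_J\subset[d]$ with $|Y_j\setminus Y_{j'}|\ge d/8$ for $j\ne j'$.

**Lemma 4.** There are vectors $\xi_1,\dots,\xi_J\in[-1,1]^M$, each with coordinate sum zero, with the following property. For every $w\in\mathbb R_+^M$ of total mass at most one and every $E\subseteq[M]$,
$$\max_{j\in[J]}\xi_j\cdot w\ge\frac{\max\{0,\ w(E)-|E|/M\}}{\sqrt{3F}}.$$

*Proof.* We use the fourth moment method [18]. Identify $[M]$ with $[G]\times\mathbb F_F$. Compose a uniformly random polynomial of degree at most three over $\mathbb F_F$ with a fixed nontrivial additive character. This gives four-wise independent fair signs $h(u)$, $u\in\mathbb F_F$.

For each of the $F^4$ polynomials and each $s\in\{\pm1\}^G$, form the vector $(s_gh(u))_{g,u}$. Subtract its mean and divide by two. These are the vectors $\xi_j$.

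Let $v$ be $w$ minus its mean, and let $v_g$ be its $g$-th block. Four-wise independence gives $\mathbb E(h\cdot v_g)^2=\|v_g\|_2^2$ and $\mathbb E(h\cdot v_g)^4\le3\|v_g\|_2^4$. By Hölder's inequality, $\mathbb E|h\cdot v_g|\ge\|v_g\|_2/\sqrt3$. Optimizing $s$ for each $h$, we obtain
$$\max_j\xi_j\cdot w\ge\frac12\sum_g\mathbb E|h\cdot v_g|\ge\frac{\|v\|_1}{2\sqrt{3F}}.$$
Since $v$ has sum zero, $\|v\|_1/2\ge v(E)\ge w(E)-|E|/M$. ∎

We also define $Y_0=\varnothing$ and $\xi_0\equiv1$.

### E.2 The POMDP

The *levels* are $0,\dots,H$ and a dead level $\dagger$. A move to level $-1$ means a move to $\dagger$. Levels $1,\dots,H-1$ are *running*, and the others are *stopped*. Put $u(\ell)=H+\ell$ and $u(\dagger)=0$.

**States and rewards.** Each level has two *rest states*, called free and forced. To move to a level means to enter one of its two rest states by a fair coin. Each stopped level also has an idle state.

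For each *position* $i\in\{0,\dots,H-1\}$, there are *signal states* $(i,c,x)$ with $c\in[R]$ and $x\in[k]$, and *register states* $(i,y)$ with $y\in[d]$. The total number of states is at most $4HRk\le n$. Add unreachable absorbing states to make it $n$.

The reward is $u(\ell)/(2H)$ at a rest state of level $\ell$, and zero elsewhere. Thus $V_{\max}=L+1$.

**Transitions.** An action is a tuple
$$(i,c,z,j)\in\{0,\dots,H-1\}\times[R]\times[M]\times\{0,\dots,J\}.$$
It has the following effects.

- From the free state of a running level $\ell$, with probability $1/2$ the next state is $(\ell,c,x)$ with $x$ uniform. Otherwise it is $(\ell,y)$ with $y$ uniform in $Y_j$. Here $j=0$ is read as $j=1$.
- From the forced state of a running level $\ell$, the next state is a uniform signal state of position $\ell-1$.
- From a signal state $(i',c',x)$, the process moves to $\dagger$ unless $(i',c')=(i,c)$ and $x\in X_z$. If these conditions hold, it moves to level $i\pm1$ with probability $(1\pm\xi_j(z))/2$.
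- From a register state $(i',y)$, the process moves to $\dagger$ unless $y\in Y_j$. If $y\in Y_j$, it moves to level $i'\pm1$ with equal probabilities.
- From a rest state of a stopped level, the process enters the idle state of that level and then moves back to the same level.

**Observations.** A signal state $(i,c,x)$ emits $(i,c,z)$, with $z$ uniform among the indices satisfying $x\in X_z$. A register state $(i,y)$ emits $(i,c,z)$ with $(c,z)$ uniform. All other states are observed exactly.

A *round* consists of the two steps from one rest state to the next. In *honest play*, the second action of a round repeats the observed triple. Its label $j$ is the one used at the start of the round if the round is free, and $0$ if it is forced.

Call a function $U$ on levels *regular* if $U(\dagger)=0$ and, on $\{0,\dots,H\}$,
$$H/2\le U\le3H,\qquad \tfrac12\le U(\ell+1)-U(\ell)\le\tfrac32.$$
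For a running level $\ell$, write
$$\bar U(\ell)=\frac{U(\ell+1)+U(\ell-1)}2,\qquad D(\ell)=\frac{U(\ell+1)-U(\ell-1)}2\in\big[\tfrac12,\tfrac32\big].$$

**Lemma 5.** Let $U$ be regular. Suppose a round starts at a running level $\ell$ and uses $\mathbb P_Z$. The expected value of $U$ at the next level is at most $\bar U(\ell)$ in a free round, and at most $U(\ell)$ in a forced round. Honest play attains both bounds.

*Proof.* A forced round ends at $\ell$, $\ell-2$ or $\dagger$. Honest play ends at $\ell$.

Suppose a free round begins with the choice $(c,j)$ and produces the observation $(\ell,c',z)$. If $c'\ne c$, the state is a register state. Every action then yields at most $\bar U$, and honest play yields $\bar U$.

If $c'=c$, the posterior gives mass $R/(R+1)$ to signal states with $x$ uniform in $X_z$. It gives mass $1/(R+1)$ to register states with $y$ uniform in $Y_j$. Honest play survives and yields at least $\bar U-D$. By the separation of the sets, any other action dies with probability at least $1/(4(R+1))$. It therefore yields at most
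$$\bar U-\frac H{8(R+1)}+D\le\bar U-4+D\le\bar U-D.$$
So honest play is optimal. Given that the state is a signal state, $z$ is uniform. Since $\xi_j$ has sum zero, the expected value under honest play is $\bar U$. ∎

Taking $U=u$, the original optimal value from a rest state of level $\ell$ is
$$\frac{(T+1)\,u(\ell)}{2H}.\tag{10}$$

### E.3 A small model biases many levels

Suppose, for a contradiction, that an $\varepsilon$-tight model has $|\mathcal O|\le HRM/32$.

**Most positions have few observations.** Start from the uniform belief on the forced states of the running levels. Honest play does not require knowledge of the initial level, so the original value is the average of (10).

Consider the topology that uses $\mathbb P_O$ only at time $1$, and fix an optimal deterministic policy for it. Let $\lambda(o)$ be the position named by its action after observing $o$. Naming the wrong position causes death and loses at least $T/2$ relative to (10). Otherwise the first round cannot increase $u$, and by Lemma 5 later rounds cannot increase its expectation. Tightness therefore bounds the probability of naming the wrong position by
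$$2\varepsilon(L+1)/T\le8\varepsilon.$$

Let $\mathcal O_i=\lambda^{-1}(i)$. Let $e_i$ be the probability that $o\notin\mathcal O_i$ when the state is a uniform signal state of position $i$. Then
$$\sum_{i=0}^{H-2}\Big(e_i+\frac{|\mathcal O_i|}{RM}\Big)\le8\varepsilon H+\frac H{32}\le\frac H{16}.$$
At most $H/8$ summands exceed $1/2$. So there is a set $I\subseteq\{1,\dots,H-2\}$ with $|I|\ge H/2$ such that
$$e_i+\frac{|\mathcal O_i|}{RM}\le\frac12\qquad(i\in I).\tag{11}$$

**Each such position gives a bias.** A *decoder* is a map $\varphi:\mathcal O\to[R]\times[M]$. At a signal state $(i,c,x)$, it succeeds if $\varphi(o)=(c,z)$ for some $z$ with $x\in X_z$. Let $q_i$ be the smallest failure probability of a decoder at a uniform signal state of position $i$.

**Lemma 6.** Let $i\in I$. Consider rounds whose intermediate observation is drawn from $\mathbb P_O$, and let $\ell'$ denote the next level.

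(a) If $q_i>\theta/H$, every play of a forced round at level $i+1$ satisfies $\mathbb EU(\ell')\le U(i+1)-\theta/2$ for all regular $U$.

(b) If $q_i\le\theta/H$, there is one play of a free round at level $i$ that satisfies $\mathbb EU(\ell')\ge\bar U(i)+\theta$ for all regular $U$.

*Proof.* (a) The process dies with probability at least $q_i$. Otherwise its level is at most $i+1$. The claim follows from $U(i+1)\ge H/2$.

(b) Fix an optimal decoder $\varphi$. Let $q_{i,c}$ be its failure probability conditional on $c$, and define
$$w_c(z)=\Pr\big(\varphi(o)=(c,z),\ x\in X_z\mid c\big),\qquad E_c=\{z:(c,z)\in\varphi(\mathcal O_i)\}.$$
Then $\sum_c|E_c|\le|\mathcal O_i|$, and the average of $w_c(E_c)$ over $c$ is at least $1-q_i-e_i$.

Put $\beta_c=\max_{j\in[J]}\xi_j\cdot w_c$. Lemma 4 and (11) give $\beta_c\ge0$ and
$$\frac1R\sum_c\beta_c\ge\frac{1/2-q_i}{\sqrt{3F}}\ge28\theta.$$
The average of $q_{i,c}$ is at most $\theta/H$. Hence some $c$ satisfies $\beta_c/2-3Hq_{i,c}\ge11\theta$.

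Begin the round with this $c$ and a label $j$ attaining $\beta_c$. Respond to $o$ with the action $(i,\varphi(o),j)$. Register states always survive, so
$$\mathbb EU(\ell')=\tfrac12\bar U+\tfrac12\big((1-q_{i,c})\bar U+D\beta_c\big)\ge\bar U+\tfrac12\big(\beta_c/2-3Hq_{i,c}\big)\ge\bar U+\theta.$$
This proves (b). ∎

### E.4 A topology accumulates the biases

At least one of the sets
$$B^+=\{i\in I:q_i\le\theta/H\},\qquad B^-=\{i+1:i\in I,\ q_i>\theta/H\}$$
has at least $H/4$ elements. Call it $B$, and let $\sigma\in\{+1,-1\}$ be its sign.

Start at the forced state of level $H/2$, and let $\ell_s$ be the level at time $2s$. Define a topology as follows. From the second round on, it uses $\mathbb P_O$ for the intermediate observation of

- free rounds starting in $B$, if $\sigma=+1$;
- forced rounds starting in $B$, if $\sigma=-1$.

It uses $\mathbb P_Z$ everywhere else. Rest states are observed, so this rule is a function of the history.

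If $\sigma=+1$, consider the policy that uses Lemma 6(b) in the simplified rounds and plays honestly otherwise. If $\sigma=-1$, consider any policy. By Lemmas 5 and 6, $\sigma u(\ell_s)$ is a submartingale in both cases.

To quantify its drift, we use the Green potential
$$g(\ell)=\sum_{i\in B}\frac{\min(\ell,i)\,\big(H-\max(\ell,i)\big)}H,\qquad g(\dagger)=0.$$
It vanishes at stopped levels, and its second difference at running levels is $-\mathbf1_B$. It also satisfies
$$|g(\ell+1)-g(\ell)|\le H,\qquad0\le g\le\frac{H^2}8,\qquad g(H/2)\ge\frac{|B|^2}8\ge\frac{H^2}{128}.$$
By (8), the function $U=u+\sigma\theta g$ is regular, and
$$\bar U=U-\sigma\frac\theta2\mathbf1_B.$$

We claim that $\sigma U(\ell_s)$ is also a submartingale. Here we condition on the past and on $\ell_s$, but not on the coin that chooses the rest state at time $2s$. The first round and all rounds starting outside $B$ are covered by Lemma 5. For later rounds starting in $B$, there are two cases.

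- If $\sigma=+1$, a free round yields at least $\bar U+\theta\ge U$, and a forced round yields $U$.
- If $\sigma=-1$, a free round yields at most $U+\theta/2$, and a forced round yields at most $U-\theta/2$. The two are equally likely.

This proves the claim. The two submartingales give
$$\sigma\big(\mathbb Eu(\ell_s)-u(\ell_0)\big)\ge\max\big\{0,\ \theta\big(g(\ell_0)-\mathbb Eg(\ell_s)\big)\big\}.\tag{12}$$

It remains to bound $\mathbb Eg(\ell_s)$. Put $W_s=u(\ell_s)$ if $\sigma=+1$, and $W_s=2H-u(\ell_s)$ otherwise. This is a submartingale with values in $[0,2H]$. Every free round at a running level changes it by at least one. Hence, for $1\le s<T$,
$$\mathbb EW_{s+1}^2-\mathbb EW_s^2\ge\tfrac12\Pr(\ell_s\text{ is running}).$$
The probability on the right is nonincreasing in $s$. Summing shows that it is at most $8H^2/(s-1)$ for $s\ge2$. Thus, for $s\ge T/2$,
$$\mathbb Eg(\ell_s)\le\frac{H^4}{s-1}\le\frac{H^2}{256}.$$

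So the right side of (12) is at least $\theta H^2/256$ for at least $(T+1)/2$ indices $s\le T$. Summing the rewards and using (10) and (8), we obtain
$$\sigma\big(V_\tau^\pi-V^*\big)\ge\frac{(T+1)\theta H}{1024}\ge\frac{(L+1)\theta H}{2048}>\varepsilon V_{\max}.$$
Here $V_\tau^\pi$ is the expected return of the policy, and $V^*$ is the original optimal value from the same state.

If $\sigma=+1$, one policy exceeds $V^*$ by more than $\varepsilon V_{\max}$. If $\sigma=-1$, every policy falls short of $V^*$ by more than that amount. Both cases contradict tightness. Therefore $|\mathcal O|>HRM/32$, and (9) completes the proof. ∎

## F Proof of Theorem 3

The proofs in Appendices C and D use the construction only through (3) and Lemma 2. It therefore suffices to extend Lemma 2.

Fix an admissible $V$, and put $\zeta=\kappa/(32L)$. For $\phi$ and $\theta=(b,c)$ as in Appendix B, define
$$f(\theta,z)=\phi\big(V(q(z)\circ b)-c\,q(z)\cdot b\big).$$
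Its mean under $\mu$ is $\mathbb E_Z^b\phi(V-c)$. It is bounded in magnitude by $n$, and it is $2n$-Lipschitz in $\theta$ for the maximum norm.

Apply Hoeffding's inequality to $f$ on a net of mesh $\zeta/(8n)$, and to each $q_x$. Suppose that
$$N\ge Cn^2\zeta^{-2}\big(n\log(n/\zeta)+\log(1/\delta')\big).$$
Then, with probability at least $1-\delta'$, both of the following hold.

- For both choices of $\phi$ and all $\theta$, the empirical mean of $f(\theta,\cdot)$ is within $\zeta$ of its expectation.
- For all $x$, the number $s_x=\frac1N\sum_iq_x(z_i)$ satisfies $|s_x-1|\le\zeta$.

The map $v\mapsto\phi(V(v)-c\,\mathbf1\cdot v)$ is $1$-Lipschitz for the $\ell_1$ norm. Replacing the vectors $q(z_i)/N$ by the normalized vectors $p_i$ of (4) therefore changes the empirical mean by at most
$$\sum_xb_x\sum_i\Big|\frac{q_x(z_i)}N-p_i(x)\Big|=\sum_xb_x|s_x-1|\le\zeta.$$
So the finite model (4) reproduces every expectation $\mathbb E_Z^b\phi(V-c)$ to within $2\zeta$.

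Condition on this finite model and apply (6) to it, again with failure probability $\delta'$. It follows that (6) holds relative to the original model, with
$$\rho=\frac\kappa{8L}+4\zeta=\frac\kappa{4L}.$$
The last step of Appendix B permits this value of $\rho$. Hence the conclusion of Lemma 2 holds with probability at least $1-2\delta'$. Taking $\kappa=\varepsilon/2$ and $\delta'=\delta/(4L)$ gives the stated sample size and completes the proof. ∎
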